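# Active Nearest Neighbors Need No Foresight: Learning a Sequence of Environments at the Cost of Its Hardest Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner holds a labeled source sample and then meets an arbitrary, possibly endless sequence of target distributions. It must be accurate on every one of them, and it pays for each label it requests. We bound the cost of not knowing the future when the regression function is Lipschitz. A simple nearest neighbor rule, LANA, has excess risk $\epsilon$ in every environment. Up to an arbitrarily small additive term, it makes no more queries than the best *clairvoyant* learner needs for excess risk $\epsilon/O(d)$, where $d$ is the doubling dimension. The clairvoyant knows all environments in advance and may adaptively query any point of the space. The comparison holds for each individual source sample and each individual sequence, and it does not depend on the number of environments. The reason is that a whole sequence is no harder than one static mixture of its members. A variant of LANA also adapts to the individual regression function, with logarithmic slack, even when an adversary chooses the environments.

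## 1 Introduction

In active domain adaptation, a learner receives labeled source data and unlabeled target data, and chooses which target labels to buy. Berlind and Urner [1] gave the first formal analysis of this setting. Their algorithm ANDA completes the source sample to a nearest neighbor cover of the target sample. Its loss does not depend on how related the two tasks are, and it does not query where the source is dense.

This leaves two questions. The first is whether the queries are *needed*: a small cover might still be far more expensive than some entirely different strategy. The second is what happens when the environment *keeps* changing. A company that enters one market after another can reuse the labels it has bought, but does not know which of them will be useful later. If it takes the cheapest adequate action in each market, it may pay for short-lived repairs forever and never make one larger purchase that would serve all markets.

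We answer both questions with one algorithm, LANA (Lifelong Active Nearest neighbor Adaptation). It attaches to each point the radius at which the labeled data resolve that point. While the average radius in the current environment is too large, it queries a point drawn with probability proportional to its radius. Our results are as follows.

**Bounding the loss.** LANA has excess risk at most $\epsilon$ in every environment, whatever the source sample and the earlier environments (Theorem 1).

**Bounding the number of queries.** Over the whole sequence, LANA spends at most three times the size of the smallest cover of a single mixture of the environments, at a constant fraction of the accuracy (Theorem 2). This holds in every separable metric space, with absolute constants.

**Optimality.** Every learner needs as many queries as such a cover has points, up to a factor $O(d)$ in the accuracy (Theorem 3). Hence LANA matches the best clairvoyant learner on every sequence, which is our main result (Theorem 4). The factor $d$ is tight for LANA. A second variant competes with a learner that is also given a close approximation of the regression function.

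The results need no density, margin or relatedness condition, and they cover drift of the labeling rule as well (Section 4). They do require a known bound on the Lipschitz constant. Earlier optimality results for active nonparametric adaptation concern one target and the worst case over a class of source/target pairs [2]. To our knowledge, no earlier nonparametric learner was known to compete with the optimum for a given sequence. Appendix A discusses related work and the origin of our tools.

### 1.1 Notation

Let $(\mathcal X,\rho)$ be a separable metric space with closed balls $B(x,r)$. It has *doubling dimension at most $d$*, for an integer $d\ge1$, if every ball can be covered by $2^d$ balls of half its radius. For a finite Borel measure $A$ we write $\|A\|=A(\mathcal X)$ and $A(g)=\int g\,dA$. We identify a multiset with its counting measure. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

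Labels lie in $\{-1,1\}$. The regression function $f(x)=\mathbb E[y\mid x]$ belongs to the class $\mathcal F$ of 1-Lipschitz functions $\mathcal X\to[-1,1]$. Other Lipschitz constants, and Hölder exponents below one, are handled by replacing $\rho$ with $\lambda\rho^\gamma$. The *excess risk* of a classifier $h$ over the Bayes classifier, under a marginal $Q$, is
$$\mathcal E_Q(h)=\int |f|\,\mathbf 1[hf<0]\,dQ .$$

The *source* $S$ is an arbitrary fixed finite multiset of points whose labels are given for free. The *environments* $Q_1,Q_2,\dots$ are distributions on $\mathcal X$. In round $t$ the learner draws unlabeled points from $Q_t$, queries some of them, and outputs a classifier $h_t$. Given its location, every label is drawn according to $f$, independently of the past. Unless stated otherwise, the environments are fixed in advance. We write $n_T$ for the number of queries in the first $T$ rounds, and $\mathcal M_T$ for the set of mixtures of $Q_1,\dots,Q_T$.

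A *clairvoyant* learner receives the labeled source, knows $Q_1,\dots,Q_T$ exactly, and may query any points of $\mathcal X$, adaptively and repeatedly. Only afterwards must it output $h_1,\dots,h_T$. We define
$$\mathrm{OPT}(Q_1,\dots,Q_T;\epsilon)=\inf\ \sup_{f\in\mathcal F}\ \mathbb E[\text{number of queries}],$$
where the infimum is over clairvoyant learners with $\mathbb E\,\mathcal E_{Q_t}(h_t)\le\epsilon$ for all $t\le T$ and all $f\in\mathcal F$. We allow randomized classifiers. For a mixture $Q=\sum_t\pi_tQ_t$, predicting at $x$ with $h_t$ with probability $\pi_t\frac{dQ_t}{dQ}(x)$ has excess risk $\sum_t\pi_t\mathcal E_{Q_t}(h_t)$. Therefore
$$\mathrm{OPT}(Q;\epsilon)\le\mathrm{OPT}(Q_1,\dots,Q_T;\epsilon)\quad\text{for all }Q\in\mathcal M_T. \tag{1}$$

We also use a benchmark that is local in the regression function. Fix $C_0=64000$; we make no attempt to optimize constants. Call a finitely supported prior on $g\in\mathcal F$ *local* if $\mathbb E\,Q(|g-f|)\le C_0\epsilon$. For such a prior, consider the least expected number of queries with which a clairvoyant who knows the prior reaches expected excess risk $\epsilon$ under $Q$, when all labels follow $g$. Let $\mathrm{OPT}_{\rm loc}(Q,f;\epsilon)$ be the supremum of this number over local priors. The classifier $\operatorname{sign}f$ has excess risk at most $Q(|g-f|)$, so this competitor only has to improve on a free classifier by a constant factor.

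## 2 The algorithm

Averaging $k$ labels within distance $r$ gives bias at most $r$ and standard deviation at most $k^{-1/2}$. We therefore define the *resolution* of a finite measure $A$ at $x$ as
$$r_A(x)=\min\big\{1,\ \inf\{r>0: r^2A(B(x,r))\ge1\}\big\}.$$
It is non-increasing in $A$. It is 1-Lipschitz in $x$, because $B(x,r)\subseteq B(x',r+\rho(x,x'))$.

**Definition (cover number).** Let $u_{A,f}(x)=r_A(x)\,\mathbf 1[\,|f(x)|\le400\,r_A(x)\,]$. For $\kappa\ge1$, a finite measure $V$ is an *$\alpha$-cover* of $Q$ if $Q(u_{S/\kappa+V,f})\le\alpha$. We let $N_{f,\kappa}(Q,\alpha)$ be the infimum of $\|V\|$ over all $\alpha$-covers, and write $N=N_{0,1}$.

Thus $N(Q,\alpha)$ is the number of labels, counted fractionally, that must be added to $S$ to bring the average resolution down to $\alpha$. The version $N_{f,\kappa}$ ignores points whose sign is already resolved. Unlike in the $(k,k')$-NN-covers of [1], the number of neighbors varies from point to point. By separability, these numbers are finite for $\alpha>0$.

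LANA has parameters $0<\delta\le\epsilon<1$. Put $\theta=\epsilon/12$ and $s_j=2^{-j}$, and let $J$ be the least integer with $s_J\le\theta$. There are two variants.

- **LANA-Plain** sets $\kappa=1$ and $z(x)=x$.
- **LANA-Margin** requires $\mathcal X$ to be totally bounded. It takes a smallest set $Z$ such that every point is within $s_J/4$ of $Z$. It lets $z(x)$ be a nearest point of $Z$, and sets $\kappa=\lceil2\ln(9J|Z|/\delta)\rceil$.

A scale $s\in\{s_1,\dots,s_J\}$ is *filled at $x$* if $B(z(x),s)$ contains at least $\kappa/s^2$ labeled points. Let $s(x)$ be the smallest filled scale, and let $\hat f(x)$ be the average of $\kappa/s(x)^2$ labels from that ball. LANA-Plain uses the nearest ones, with ties broken by order of arrival. LANA-Margin uses the earliest ones, source first. If no scale is filled, $s(x)=1$ and $\hat f(x)=0$.

The *uncertainty* is $U(x)=s(x)$, with two exceptions. Both variants set $U(x)=0$ if $s(x)=s_J$. LANA-Margin also sets $U(x)=0$ if $|\hat f(x)|>3s(x)$.

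**Algorithm 1** LANA

> **input** labeled source $S$, parameters $\epsilon,\delta$. Set $i\leftarrow0$. For $t=1,2,\dots$:
>
> 1. *Test.* Set $i\leftarrow i+1$ and average $U$ over $\lceil(6/\theta)\ln(6i^2/\delta)\rceil$ fresh unlabeled points from $Q_t$.
> 2. If the average is at most $\theta$, **output** $h_t=\operatorname{sign}\hat f$ and move to round $t+1$.
> 3. *Query.* Otherwise draw fresh points $x\sim Q_t$, accepting each with probability $U(x)$, until one is accepted. Query it, update $\hat f$ and $U$, and return to step 1.

The algorithm never computes a cover and never revisits an earlier environment. Like ANDA, LANA-Plain chooses its queries without looking at any label.

## 3 Performance guarantees

All statements hold for every source $S$ and every $f\in\mathcal F$. The proofs are in Appendix B.

### 3.1 Bounding the loss

**Theorem 1.** *(a) LANA-Plain completes every round almost surely, and $\mathbb E\,\mathcal E_{Q_t}(h_t)\le\epsilon$ for every $t$.*

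*(b) With probability at least $1-\delta$, LANA-Margin satisfies $\mathcal E_{Q_t}(h_t)\le\epsilon$ simultaneously for all $t$. This holds even if each $Q_t$ is chosen after seeing everything that happened in earlier rounds.*

### 3.2 Bounding the number of queries

We compare the algorithm with an arbitrary cover $V$. The next lemma limits how often it can query in places that $V$ resolves much better than the current labels do. Its constant depends neither on the dimension nor on the number of scales.

**Lemma 1.** *Let $m_1,\dots,m_J$ be finite measures with $m_j(B(x,s_j/8))\le Ms_j^{-2}$ for all $x$ and $j$. For a finite measure $V$, let $H_j=\{x:V(B(x,s_j/32))\ge s_j^{-2}\}$. Then*
$$\sum_j m_j(H_j)\le\tfrac43M\|V\|.$$

Sampling in proportion to $U$ ensures that, on average, at least half of the queries are of this kind.

**Theorem 2.** *Let $\alpha=\epsilon/3072$.*

*(a) For every $T$, LANA-Plain satisfies*
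$$\mathbb E\,n_T\le3\sup_{Q\in\mathcal M_T}N(Q,\alpha)+\delta .$$

*(b) On the event of Theorem 1(b), simultaneously for all $T$, LANA-Margin satisfies*
$$n_T\le6\kappa\sup_{Q\in\mathcal M_T}N_{f,\kappa}(Q,\alpha).$$

### 3.3 Optimality

A cover is only one way to learn. We now show that no other way is much better.

**Theorem 3.** *Let $\mathcal X$ have doubling dimension at most $d$, let $Q$ be any distribution, and let $0<\alpha<1$.*

*(a) $3N(Q,\alpha)\le\mathrm{OPT}(Q;\alpha/(Cd))$.*

*(b) If $\mathcal X$ has diameter at most $R\ge1$ and $L\ge C\big(d^2\ln(2dR/\alpha)+\sqrt\kappa\big)$, then*
$$6\kappa\,N_{f,\kappa}(Q,\alpha)\le\mathrm{OPT}_{\rm loc}\Big(Q,\frac fL;\frac{\alpha}{C_0L}\Big).$$

Under the assumptions of part (b), LANA-Margin has $\kappa=O(d\ln(2R/\delta))$. Combining Theorems 2 and 3 with (1) gives our main result.

**Theorem 4.** *Let $\mathcal X$ have doubling dimension at most $d$.*

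*(a) For every source sample, every sequence of environments and every $T$, LANA-Plain satisfies*
$$\mathbb E\,n_T-\delta\ \le\ \sup_{Q\in\mathcal M_T}\mathrm{OPT}\Big(Q;\frac{\epsilon}{Cd}\Big)\ \le\ \mathrm{OPT}\Big(Q_1,\dots,Q_T;\frac{\epsilon}{Cd}\Big).$$

*(b) Suppose also that $\mathcal X$ has diameter at most $R\ge1$, and let $L=Cd^2\ln(2dR/\delta)$. With probability at least $1-\delta$, for all $T$ and even for adaptively chosen environments, LANA-Margin satisfies*
$$n_T\le\sup_{Q\in\mathcal M_T}\mathrm{OPT}_{\rm loc}\Big(Q,\frac fL;\frac{c\epsilon}{L}\Big).$$

A clairvoyant can simulate LANA-Plain, so $\mathrm{OPT}(Q_1,\dots,Q_T;\epsilon)\le\mathbb E\,n_T$. Up to a factor $O(d)$ in the accuracy, four quantities therefore coincide: the online cost of the sequence, its clairvoyant cost, the cost of its hardest mixture, and the largest cover number of a mixture. In part (b), the slack is that the signal $f$ and the accuracy are both scaled down by a logarithmic factor.

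The dependence on $d$ in part (a) is tight for our algorithm.

**Proposition 1.** *For arbitrarily large $d$, there are a space of doubling dimension at most $d$ and a distribution $Q$ such that, with an empty source, $\mathrm{OPT}(Q;C/d)\le d^2$, while for every $\epsilon$ LANA-Plain makes at least $2^{(d-1)/2}$ queries on $Q$ with probability at least $1-\delta$.*

We do not know whether an online learner of a different kind can avoid the factor $d$.

## 4 Examples

**A sufficient source.** If $Q_t(r_S)\le\epsilon/3072$ for all $t$, then with probability at least $1-\delta$ LANA-Plain never queries. By Theorem 4, in doubling dimension $d$ the same holds whenever *any* learner can guarantee excess risk $\epsilon/(Cd)$ in every environment from the source alone.

**Endless wandering.** Let $\mathcal X=\mathbb R^p$ and assume only that $\mathbb E_{Q_t}\|x\|\le1$ for all $t$. On the shell $2^k\le1+\|x\|<2^{k+1}$, take a net of radius $r_k=\alpha2^{k-1}$ and put mass $r_k^{-2}$ on each of its $O_p(\alpha^{-p})$ points. The resulting measure has $r_V(x)\le\alpha(1+\|x\|)/2$, so it covers every mixture. Infinitely many environments thus cost $O_p(\epsilon^{-p-2})$ labels in total.

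**Low noise.** Let $\mathcal X=[0,1]^p$ and suppose $Q_t(|f|\le s)\le Ks^\beta$ for all $s$ and $t$. Mixtures inherit this condition. Mass $r^{-2}$ on each point of an $r$-net is a cover when $rK(400r)^\beta\le\alpha$. So LANA-Margin makes $O_{p,K,\beta}(\epsilon^{-(p+2)/(\beta+1)}\ln(2/\delta))$ queries in total. Up to logarithms, this is the minimax cost of a *single* target with unrestricted marginal [3].

**Drifting labels.** Suppose round $t$ has its own regression function $f_t\in\mathcal F$, the source has $f_0$, and $\|f_{t+1}-f_t\|_\infty\le\zeta$ for a known $\zeta>0$. This says exactly that $(x,t)\mapsto f_t(x)$ is 1-Lipschitz for the metric $\rho(x,x')+\zeta|t-t'|$, which has doubling dimension $O(d)$. Theorem 4(a) therefore covers simultaneous covariate shift and concept drift, against a clairvoyant that may even query future labeling rules.

**Smoothness matters.** Theorem 4 has no analogue for general learnable classes. Consider noiseless labelings with at most one positive point, and let the $Q_t$ be distinct point masses. Any mixture can be learned by querying the at most $1/\epsilon$ points of mass above $\epsilon$. Yet under the all-negative labeling, even a clairvoyant must query each of the $T$ points with probability at least $1-2\epsilon$. This gives formal support to the view in [1] that nonparametric methods are particularly suited to changing environments.

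## A Related work

Berlind and Urner [1] approximate the smallest $(k,k')$-NN-cover of one target sample within a logarithmic factor. They do not compare covers with other learners. Kpotufe and Martinet [2] establish minimax transfer rates in terms of a transfer exponent, and refine ANDA to adapt to that exponent. Their lower bounds concern i.i.d. target labels and the worst pair of distributions in a class. Theorem 3 holds for each source sample and each target, and allows adaptive queries. Other selection rules for a single target are based on discrepancy [4] or transport [5]. Local bandwidths like $r_A$ are standard, and were used to study transfer in [6].

Nonparametric active learning in a fixed environment is studied in [3, 7, 8, 9]. LANA-Margin takes from this literature the idea of dropping regions whose sign is resolved. Our final testing argument is a sparse version of the Assouad-type bounds used there.

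For changing distributions, Yang [10] bounds cumulative mistakes and queries under drift within a totally bounded family. The closest work in spirit is that of Chen, Luo, Ma and Zhang [11]. They query in proportion to uncertainty, and for linear regression they match a baseline that knows the hidden domains. Their guarantee concerns cumulative regret, and is minimax over sequences with given domain dimensions and durations. Ours bounds the risk in every environment, and compares with the optimum for the given sequence.

Sampling in proportion to current cost, and charging the samples to an optimal solution, comes from online facility location [12] and adaptive sampling for clustering [13]. The radius $q$ in Lemma 3 is modeled on the radii of Mettu and Plaxton [14]. Lemma 4 is the region-growing argument [15], and is a weighted form of the padded decompositions of doubling spaces [16].

## B Proofs

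### B.1 Proof of Lemma 1

Let $Z_j\subseteq H_j$ be a maximal set with pairwise distances greater than $s_j/8$. The balls $B(z,s_j/32)$ with $z\in Z_j$ are disjoint and have $V$-mass at least $s_j^{-2}$, so $Z_j$ is finite. Call them the balls of index $j$. By maximality, $m_j(H_j)\le Ms_j^{-2}|Z_j|$.

Go through the balls of all indices in order of increasing radius, and keep each ball that is disjoint from those kept before. Every ball of index $j$ then meets a kept ball of some index $i\ge j$. A kept ball of index $i$ meets at most one ball of each index $j\le i$, since the centers of two such balls would be within $2s_j/32+2s_i/32\le s_j/8$. Hence
$$\sum_js_j^{-2}|Z_j|\le\sum_{B\text{ kept}}\ \sum_{j\le\mathrm{index}(B)}4^j\le\frac43\sum_{B\text{ kept}}V(B)\le\frac43\|V\|.\qquad\square$$

### B.2 Proof of Theorem 1

A test *fails* if it ends the round although $Q_t(U)>2\theta$, or continues although $Q_t(U)<\theta/2$. By the multiplicative Chernoff bounds, test $i$ fails with conditional probability at most $\delta/(6i^2)$. So the expected number of failed tests is at most $\delta/3$.

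Say that $x$ has *level* $j\in\{1,\dots,J\}$ at a given moment if $U(x)=2s_j$. Every point with $U(x)>0$ has a level. At such a point the scale $s_j$ is not filled, and $\rho(x,z(x))\le s_j/4$. Therefore
$$B(x,3s_j/4)\text{ contains fewer than }\kappa s_j^{-2}\text{ labeled points.}\tag{2}$$
It follows that
$$\text{a set of diameter at most }3s_j/4\text{ receives at most }\kappa s_j^{-2}\text{ queries of level }j.\tag{3}$$

Given the history at the start of step 3, the query has law $U\,dQ_t/Q_t(U)$. Let $\Lambda_j$ be the sum of these laws over the queries made so far, each restricted to the points that had level $j$ at the time.

**Lemma 2.** *For LANA-Margin, with probability at least $1-\delta$, no test fails and the following hold at all times, for all $x$ and $j$:*
$$|\hat f(x)-f(x)|\le3s(x),\qquad\Lambda_j(B(x,s_j/8))\le2\kappa s_j^{-2}.$$

*Proof.* Fix $z\in Z$ and $s=s_j$. Consider the first $\kappa/s^2$ labeled points in $B(z,s)$. Let $k$ be the number of them seen so far, and $W$ the sum of their noise terms $y-f(x)$. Whether a point is among them is determined before its label is drawn. By Hoeffding's lemma, $\exp(\pm sW-ks^2/2)$ are supermartingales. By Ville's inequality, the probability of reaching $k=\kappa/s^2$ with $|W|>ks$ is at most $2e^{-\kappa/2}$. Otherwise, every $x$ with $z(x)=z$ and $s(x)=s$ has $|\hat f(x)-f(x)|\le s+s+s/4$. The case $s(x)=1$ is trivial.

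Next let $E=B(z,3s/8)$, and let $k'$ count the level-$j$ queries in $E$. The process $\exp((1-1/e)\Lambda_j(E)-k')$ is a supermartingale, so it stays below $e^\kappa$ except with probability $e^{-\kappa}$. By (3) and $s^{-2}\ge4$, we then have
$$\Lambda_j(E)\le\frac{\kappa s^{-2}+\kappa}{1-1/e}\le2\kappa s^{-2}.$$
Every ball $B(x,s/8)$ lies in $B(z(x),3s/8)$. The total failure probability is at most $\delta/3+3J|Z|e^{-\kappa/2}\le\delta$. Nothing in this argument requires the environments to be fixed in advance. $\square$

*Proof of Theorem 1(b).* By (3) and total boundedness, the total number of queries is finite, so every round ends. Work on the event of Lemma 2. If $h_t(x)f(x)<0$, then
$$|f(x)|+|\hat f(x)|=|f(x)-\hat f(x)|\le3s(x).$$
So either $U(x)=s(x)$ or $s(x)=s_J$, and in both cases $|f(x)|\le3(U(x)+\theta)$. At the end of the round $Q_t(U)\le2\theta$, which gives $\mathcal E_{Q_t}(h_t)\le9\theta\le\epsilon$. $\square$

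*Proof of Theorem 1(a).* The sum of covers of $Q_1,\dots,Q_T$ covers all their mixtures. So Theorem 2(a), whose proof does not use termination, shows that $\mathbb E\,n_T<\infty$.

Condition on all unlabeled points and acceptance decisions. The labels are then independent with means given by $f$, because LANA-Plain never consults them when querying. The bias and the standard deviation of $\hat f(x)$ are each at most $s(x)$. The pointwise excess risk is at most $|\hat f(x)-f(x)|$, whose conditional expectation is at most $2s(x)\le2(U(x)+\theta)$. If no test fails, this integrates to at most $6\theta$. Hence $\mathbb E\,\mathcal E_{Q_t}(h_t)\le6\theta+\delta/3\le\epsilon$. $\square$

### B.3 Proof of Theorem 2

Let $V$ be any finite measure, with sets $H_j$ as in Lemma 1. For LANA-Plain put $u=r_{S+V}$. For LANA-Margin put $u=u_{S/\kappa+V,f}$ and work on the event of Lemma 2.

Suppose that $x$ has level $j$ and $x\notin H_j$. By (2), $(S/\kappa+V)(B(x,s_j/32))<2s_j^{-2}$, and so
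$$r_{S/\kappa+V}(x)\ge s_j/32=U(x)/64.$$
For LANA-Margin we also have $|f(x)|\le|\hat f(x)|+3s(x)\le6U(x)\le384\,r_{S/\kappa+V}(x)$. In both variants, therefore, $U(x)\le64u(x)$.

Call a query *regular* if $Q_t(U)\ge\theta/2$ when it is made. The law of a regular query in round $t$ gives mass at most
$$128\,Q_t(u)/\theta\tag{4}$$
to the set of points that lie outside the set $H_j$ of their own level.

*(b)* All queries are regular. Fix $T$ with $n_T>0$. Let $\bar Q\in\mathcal M_T$ weight each environment by its share of the queries, and let $V$ be any $\alpha$-cover of $\bar Q$. The bound (4) holds for all $V$ simultaneously, so it does not matter that $V$ depends on the run. Summing (4), and applying Lemma 1 with $m_j=\Lambda_j$ and $M=2\kappa$, we get
$$n_T=\sum_j\|\Lambda_j\|\le\frac83\kappa\|V\|+\frac{128}{\theta}\,n_T\,\bar Q(u)\le\frac83\kappa\|V\|+\frac{n_T}2,$$
because $\alpha=\theta/256$. Taking the infimum over $V$ proves (b).

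*(a)* Fix an integer $K$, and consider only the first $K$ regular queries made in rounds $1,\dots,T$. Let $n'\le K$ be their number, and assume $\mathbb E\,n'>0$. Let $m_j(E)$ be the expected number of them that have level $j$ and fall in $E$. By (3), Lemma 1 applies with $M=1$.

Let $\bar Q$ weight each environment in proportion to its expected number of these queries, and let $V$ be an $\alpha$-cover of $\bar Q$. As above, $\mathbb E\,n'\le\frac43\|V\|+\frac12\mathbb E\,n'$. Thus $\mathbb E\,n'\le3\sup_{Q\in\mathcal M_T}N(Q,\alpha)$. Now let $K\to\infty$. Every irregular query follows a failed test, so their expected number is at most $\delta/3$. $\square$

### B.4 Proof of Theorem 3

We prove both parts together. For part (a), take $f=0$ and $\kappa=1$. Write $N_*=N_{f,\kappa}(Q,\alpha)$, and assume $N_*>0$. Put
$$\tau=\alpha/N_*,\qquad\sigma=S/\kappa,\qquad a=|f|/400,\qquad G=\{x:a(x)\le r_\sigma(x)\}.$$
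The set $G$ is where the source leaves the sign unresolved. Let $Q_G$ be the restriction of $Q$ to $G$. It is nonzero, since $V=0$ is not a cover.

The first lemma finds risk of order $\alpha$ that is spread so thinly that one label can remove only $O(\tau)$ of it.

**Lemma 3.** *There are a 1-Lipschitz function $b>0$ with $a\le b\le r_\sigma$ on $G$, and a measure $Q'\le Q_G$, such that $Q'(b)\ge\alpha/32$ and*
$$Q'(E)\le2^{18}\,\tau/b(x)^3\tag{5}$$
*for every Borel set $E\subseteq G$ and every $x\in E$ with $\operatorname{diam}E\le b(x)/64$.*

*Proof.* Define
$$q(x)=\inf\{r>0:r^3Q_G(B(x,r))\ge\tau\},\qquad b=\min\{r_\sigma,\max\{a,q\}\}.$$
The infimum is attained. Both functions are 1-Lipschitz and bounded away from zero, and $a\le b\le r_\sigma$ on $G$. Split $G$ into $G_2=\{x\in G:q(x)<a(x)/16\}$ and $G_1=G\setminus G_2$.

Choose a maximal set $Y\subseteq G_2$ such that the balls $B(z,a(z)/8)$, $z\in Y$, are disjoint. Each has $Q$-mass at least $\tau$, so $Y$ is finite. Put
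$$A_1=\int_{G_1}b\,dQ,\qquad A_2=\tau\sum_{z\in Y}a(z)^{-2}.$$
Let $V$ be the measure $(2/\tau)\,b\,\mathbf 1_{G_1}\,dQ$ plus an atom of mass $8/a(z)^2$ at each $z\in Y$. Then $\|V\|=(2A_1+8A_2)/\tau$. Write $\varphi=r_{\sigma+V}$.

*Step 1: $\varphi\le a/2$ on $G_2$.* For $x\in G_2$, maximality gives $z\in Y$ with $\rho(x,z)\le(a(x)+a(z))/8$. Since $a$ is $(1/400)$-Lipschitz, $a(z)\le1.01\,a(x)$. Thus $B(x,a(x)/2)$ contains $z$ and has $V$-mass at least $4/a(x)^2$.

*Step 2: $\varphi\le3b$ on $G$.* We use induction on the dyadic scale of $b(x)$, from small to large. If $b(x)=r_\sigma(x)$ the claim is clear. Otherwise $b(x)\ge q(x)$, so $E=B(x,b(x))\cap G$ has $Q(E)\ge\tau/b(x)^3$. There are three cases.

- If $E$ contains a point $y\in G_2$, then $\varphi(x)\le b(x)+a(y)/2\le2b(x)$ by Step 1.
- If $E$ contains a point $y$ with $b(y)<b(x)/2$, then $\varphi(x)\le b(x)+3b(y)\le3b(x)$ by induction.
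- Otherwise $E\subseteq G_1$ and $V(E)\ge b(x)Q(E)/\tau\ge b(x)^{-2}$, so $\varphi(x)\le b(x)$.

*Step 3: $A_1+A_2\ge\alpha/8$.* We have $\varphi<a$ on $G_2$ and outside $G$. With Step 2, this gives $Q(u_{\sigma+V,f})\le3A_1$. So either $A_1>\alpha/3$, or $V$ is an $\alpha$-cover and $\alpha=\tau N_*\le2A_1+8A_2$.

*Step 4: the measure.* For $z\in Y$, let $F_z=G\cap B(z,a(z)/16)$. Since $q(z)<a(z)/16$, there is a measure $\mu_z\le Q$ on $F_z$ of mass $\tau/a(z)^3$. On $F_z$ we have $q\le a(z)/8$, and hence $b=a\in[a(z)/2,2a(z)]$. Put
$$Q'=\tfrac12\Big(Q|_{G_1}+\sum_{z\in Y}\mu_z\Big).$$
Then $Q'\le Q_G$ and $Q'(b)\ge(A_1+A_2)/4\ge\alpha/32$.

It remains to check (5). Every $y\in E$ has $b(y)\ge b(x)/2$. If some $y\in E$ lies in $G_1$, then $b(y)\le16q(y)$, so $b(x)/64<q(y)$ and
$$Q(E)\le Q_G(B(y,b(x)/64))<2^{18}\tau/b(x)^3.$$
If $E$ meets some $F_z$, then $b(x)\le4a(z)$ and $E\subseteq B(z,a(z)/8)$. So there is at most one such $z$, and $\|\mu_z\|\le64\tau/b(x)^3$. Averaging the two bounds gives (5). $\square$

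The second lemma separates this risk into pieces that can be perturbed independently.

**Lemma 4.** *Let $w$ be a finite measure on a Borel set $Y\subseteq\mathcal X$, and let $\Delta>0$. There are finitely many Borel subsets of $Y$, of diameter at most $\Delta$ and at pairwise distance at least $\Delta/(8d)$, with total mass at least $w(Y)/3$.*

*Proof.* Restrict $w$ and all balls to the part of $Y$ that has not yet been removed. Let $m=\sup_xw(B(x,\Delta/4))$. If $m>0$, choose $x$ with $w(B(x,\Delta/4))\ge m/2$. By doubling, $w(B(x,\Delta/2))\le2^{d+1}w(B(x,\Delta/4))$. So among the radii $r_k=\frac\Delta4(1+\frac k{d+1})$, there is $k\in\{0,\dots,d\}$ with $w(B(x,r_{k+1}))\le2w(B(x,r_k))$. Keep $B(x,r_k)$, remove $B(x,r_{k+1})$, and repeat.

The kept sets have the required diameter and separation, and they carry at least half of the removed mass. Each step removes mass at least $m/2$, so $m$ tends to zero or reaches it. The part that is never removed has mass zero in every ball of radius $\Delta/4$, and so has mass zero by separability. The kept sets thus have mass at least $w(Y)/2$, and finitely many of them suffice. $\square$

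**The clusters.** Discard the points with $b<\alpha/64$. This leaves $Q'(b)\ge\alpha/64$. Split the rest of $G$ into the layers $\{2^{-j}\le b<2^{1-j}\}$, $j\ge0$, and retain the even or the odd layers, whichever carry more of $b\,dQ'$. In each retained layer, apply Lemma 4 to $b\,dQ'$ with $\Delta=2^{-j}/64$.

We obtain nonempty clusters $E_1,\dots,E_I$, each with the scale $b_i=2^{-j}$ of its layer, and $\sum_ib_iQ'(E_i)\ge\alpha/768$. Any two clusters are at distance at least $\max\{b_i,b_{i'}\}/(512d)$. Within a layer this is Lemma 4. Across retained layers it holds because $b$ is 1-Lipschitz.

Discard the clusters with $Q'(E_i)<\alpha/(1536I)$, which loses at most $\alpha/1536$ of the sum. Then scale $Q'$ down so that, using (5),
$$\sum_ib_iQ'(E_i)=\frac\alpha{2000},\qquad b_i^3Q'(E_i)\le2^{18}\tau,\qquad Q(E_i)\ge\frac{\alpha}{1536I}.\tag{6}$$

Let $\gamma_i=b_i/(2048d)$ and $O_i=\{x:\rho(x,E_i)\le\gamma_i\}$. These neighborhoods are disjoint. For any $x_i\in E_i$ we have $O_i\subseteq B(x_i,b_i/2)$, $a(x_i)<2b_i$ and $b_i\le r_\sigma(x_i)$. Therefore
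$$|f|\le801b_i\text{ on }O_i,\qquad S(O_i)\le4\kappa/b_i^2.\tag{7}$$

**The bumps.** For an integer $\ell\ge1$, let $E_i^k=\{x:\rho(x,E_i)\le k\gamma_i/\ell\}$. For part (a), take $\ell=1$ and $k_i=0$. For part (b), take $\ell=\lceil\log_2(1536I/\alpha)\rceil$. By (6), the $Q$-mass of $E_i^k$ cannot more than double $\ell$ times in a row, so there is $k_i<\ell$ with
$$Q(E_i^{k_i+1})\le2Q(E_i^{k_i}).\tag{8}$$
The clusters are $\alpha/(2^{16}d)$-separated, so the doubling property gives $\ell=O(d\ln(2dR/\alpha))$.

In both parts, let $P_i=E_i^{k_i}$, and let $\psi_i(x)$ be $k_i+1-\ell\rho(x,E_i)/\gamma_i$ clipped to $[0,1]$. It equals one on $P_i$ and vanishes outside $E_i^{k_i+1}\subseteq O_i$.

**The prior.** Put $p_i=Q'(E_i)/(2Q(P_i))\le1/2$. Draw independent variables $\omega_i$, equal to $1$ and to $-1$ with probability $p_i/2$ each, and equal to $0$ otherwise. Let
$$g=\frac1L\Big(f+\sum_i|\omega_i|\,\psi_i\cdot(\omega_ib_i-f)\Big),\qquad\text{where }L\ge C(d\ell+\sqrt\kappa).$$
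In part (a) we take $L=Cd$. In part (b) the given $L$ satisfies this condition.

By (7), $|\omega_ib_i-f|\le802b_i$ on $O_i$, so each summand is $O(d\ell)$-Lipschitz. The summands have disjoint supports, so at most two of them contribute to any difference $g(x)-g(x')$. Pointwise, the expression in parentheses is a convex combination of numbers in $[-1,1]$. For $C$ large enough, then, $g\in\mathcal F$ and $|g|\le1/2$.

In part (b), (6) and (8) give
$$\mathbb E\,Q(|g-f/L|)\le\sum_ip_i\,\frac{802b_i}L\,2Q(P_i)=\frac{802}{2000}\cdot\frac\alpha L .$$
So the prior is local at $f/L$ for accuracy $\alpha/(C_0L)$.

**The testing argument.** Fix a clairvoyant learner whose number of queries $n$ has finite expectation under the prior. Let $n^{(i)}$ count its queries in $O_i$. Fix all coordinates of $\omega$ except the $i$-th, and let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the laws of the learner's transcript for $\omega_i=0,1,-1$.

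Two label distributions with means $v,v'\in[-\frac12,\frac12]$ have KL divergence at most $2(v-v')^2$. The three regression functions differ only on $O_i$. By the chain rule and (7), both $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)$ are at most
$$K_i=2\Big(\frac{802b_i}L\Big)^2\Big(\frac{4\kappa}{b_i^2}+\mathbb E_0\,n^{(i)}\Big).$$
By Pinsker's inequality, the output $h$ satisfies, for every $x\in P_i$,
$$\mathbb P_+(h(x)=-1)+\mathbb P_-(h(x)=1)\ge1-\sqrt{2K_i}\ge\tfrac12-K_i .$$

Now average over the other coordinates. Since $\omega_i=0$ with probability at least $1/2$, and $L^2\ge C\kappa$, the average of $K_i$ is at most $\frac14+C_1b_i^2\,\mathbb E\,n^{(i)}/L^2$, where $C_1=4\cdot802^2$. When $\omega_i=\pm1$ we have $g=\pm b_i/L$ on $P_i$. So the expected excess risk is at least
$$\sum_i\frac{p_i}2\cdot\frac{b_i}L\,Q(P_i)\Big(\frac14-\frac{C_1b_i^2\,\mathbb E\,n^{(i)}}{L^2}\Big)\ \ge\ \frac1{4L}\Big(\frac\alpha{8000}-\frac{2^{18}C_1\,\tau\,\mathbb E\,n}{L^2}\Big),$$
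where we used (6) and $\sum_in^{(i)}\le n$.

If this risk is at most $\alpha/(C_0L)$, then
$$\mathbb E\,n\ge\frac{L^2}{16000\cdot2^{18}C_1}\cdot\frac\alpha\tau\ge6\kappa N_*,$$
provided the constant in the condition on $L$ is large enough. This proves (b). It also proves (a), because the worst-case risk and the worst-case number of queries are at least their averages under the prior. $\square$

### B.5 Proof of Proposition 1

We use the existence of expanders [17] in the following form. There are connected 3-regular graphs with arbitrarily many vertices $M$ on which, under the uniform distribution $Q$, every function $g$ satisfies
$$\operatorname{Var}(g)\le C\max_{\text{edges }xx'}(g(x)-g(x'))^2 .$$
Let $\rho$ be the graph distance divided by $\log_2M$. The doubling dimension is at most $d=\lceil\log_2M\rceil$.

Every $f\in\mathcal F$ has standard deviation $O(1/d)$. Query $d^2$ uniformly random vertices, and predict everywhere with the sign of their mean label $\bar y$. The expected excess risk is at most $\mathbb E\,Q(|f-\bar y|)=O(1/d)$.

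If no test fails, LANA-Plain stops with $Q(s(\cdot))\le3\theta\le1/4$. Then at least $3M/4$ vertices have $s(x)\le1/2$, and each of them has at least four labeled points within distance $1/2$. A ball of radius $1/2$ contains at most $3\sqrt M$ vertices. So there are at least $\sqrt M\ge2^{(d-1)/2}$ labeled points. $\square$
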